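# Chebyshev-Exact Acceleration with Gradients of Unequal Accuracy: Window Inequalities and the Associahedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that realizes the degree-$N$ Chebyshev residual on $[\mu,L]$ with $N$ gradients has a sensitivity $w_s$ to Hessian drift at each step $s$. We determine, up to absolute constants, which bounds on the sequence $(w_s)$ can be met. For arbitrary memory, the only obstruction is
$$\sum_{s\in I}w_s\gtrsim |I|^2\qquad\text{for every time window }I.$$
For methods with nonnegative Chebyshev coefficients the answer is exact: their sensitivity profiles fill a product of two associahedra. For any prescribed sequence of drift bounds up to $(L-\mu)/2$, we find the optimal amplification exponent, to all orders in the drift, within a factor $O(\log N)$. When $m\le N/2$ gradients are exact and the others have drift $\delta$, we find it within a constant factor. A fraction $\vartheta$ of exact gradients raises the drift compatible with acceleration from order $\mu$ to order $\max\{\mu,\vartheta\sqrt{\mu L}\}$. Near a minimizer with Lipschitz Hessian, one vertex of the polytope stays within a factor two of the Chebyshev bound at every horizon. The classical and sine–Jacobi recurrences admit no such factor.

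## Introduction

On quadratics with spectrum in $[\mu,L]$, a fixed-coefficient method with $N$ gradients can guarantee the contraction $\epsilon_N^\star=1/T_N(\eta)$, where $\Delta=L-\mu$ and $\eta=(L+\mu)/\Delta$. Many methods attain this value. Pasechnyuk-Vilensky and Takáč [1] distinguished them by their response to a drifting Hessian $H+E_s$, which they measured by an $\ell_2$ norm over time.

That norm treats all steps alike, but drift is often uneven. A few gradients may be computed accurately and the rest cheaply. On a nonquadratic objective, the drift decays as the iterates converge. We therefore ask: *at which steps does a Chebyshev-exact method have to be sensitive?*

Let $w_s$ be the worst terminal effect of unit drift at step $s$, in units of $2\epsilon_N^\star/\Delta$. The identity $T_N'(1)=N^2$ forces $\sum_sw_s\ge N^2$. We show that this inequality has a local form. Every window $I$ of consecutive steps satisfies
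$$\sum_{s\in I}w_s\ge\frac{|I|^2}{48}.$$
Conversely, a sequence that satisfies these inequalities with a larger absolute constant bounds the profile of some exact method. That method obeys the finite-drift estimate
$$\|x_N-x^\star\|\le\epsilon_N^\star\prod_{s<N}\Bigl(1+\frac{2w_s\|E_s\|}{\Delta}\Bigr)\|x_0-x^\star\|.$$

Now prescribe bounds $\|E_s\|\le u_s\Delta/2$ with $u_s\le1$. The logarithm of the least possible amplification is governed by
$$\Gamma(u)=\sum_I\min\Bigl\{|I|^{-2},\ \min_{s\in I}u_s\Bigr\}.$$
Each window is thus charged only for its most accurate gradient.

The results are: (1) the window inequality; (2) the exact set of profiles of positive realizations; (3) an explicit method that is optimal in the positive class at all orders; (4) sufficiency of the window inequalities; (5) two-sided finite-drift bounds in terms of $\Gamma$; and (6) consequences for partly exact gradients and for Lipschitz Hessians. All proofs are in the appendices. The analysis is in exact arithmetic, and the absolute constants are not optimized.

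**Related work.** The drift kernel, its $\ell_2$ gain $A_N$, and the sine–Jacobi method come from [1]. That paper also finds the optimal amplification $T_N(1+2\delta/\Delta)$ under a constant drift bound $\delta$. Its sequel [2] shows that sine–Jacobi nearly minimizes $A_N$ among two-term recurrences with nonnegative momentum.

The closest work is [3]. It identifies realizations with factorizations of a Bezoutian, and its Balanced method minimizes $A_N$ over all memories by equalizing the sensitivities within each parity class. Our Lemma 1.2 is that correspondence written in the Chebyshev basis. The lower bounds of [3] concern sums over the whole horizon or a whole parity class. The profile of the Balanced method is one point of the polytope found here.

Stable orderings of the Chebyshev steps are studied in [4]. Inexact Chebyshev and Krylov iterations are analyzed in [5, 6, 7], where the recurrence is fixed and tolerances are adapted to it. Here the tolerances are given, and the optimization is over the realization. Algorithm 1 uses two known ideas: occasional accurate residuals [8], and gradient updates through extrapolated queries [9]. The time-reversed recurrence in Corollary 5.4 is not itself new; compare [10] and [3].

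The associahedron appears in Loday's coordinates [11], in the Minkowski-sum form of Postnikov [12]. Tree factorizations of prefix sums are classical [13], and splitting a random walk at its minimum goes back to Sparre Andersen [14]. We also use a colouring theorem of Keszegh [15]. The finite-drift lower bound modifies the standard tridiagonal hard instance [16, Sec. 2.1].

## 1. Realizations and sensitivity profiles

Put $z(\lambda)=\eta-2\lambda/\Delta$ and $p_N^\star=\epsilon_N^\star T_N\circ z$. A *realization* $\mathcal R$ has fixed real coefficients $\gamma_{sj}$ and acts by
$$y_s=x_0-\sum_{j<s}\gamma_{sj}g_j,\qquad g_s=(H+E_s)(y_s-x^\star),\qquad x_N=x_0-\sum_{j<N}\gamma_{Nj}g_j .$$
Here $H$ is symmetric on a finite-dimensional Euclidean space and $\mu I\preceq H\preceq LI$. Memory is unrestricted. Write $x_N-x^\star=\mathcal T(x_0-x^\star)$. The realization is *exact* if $\mathcal T=p_N^\star(H)$ whenever all $E_s$ vanish.

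Set $Z=z(H)$ and $F_s=-2E_s/\Delta$. For an exact realization,
$$\mathcal T/\epsilon_N^\star=T_N(Z)+\sum_{s<N}Q_s(Z)F_sP_s(Z)+\text{terms with two or more factors }F_s .$$
The polynomial $P_s$ is proportional to the residual of query $s$ and has degree at most $s$. The polynomial $Q_s$ has degree at most $N-1-s$. In this notation the kernel of [1] is
$$K_s(\lambda,\nu)=-\frac{2\epsilon_N^\star}{\Delta}Q_s(z(\lambda))P_s(z(\nu)).$$

**Definition 1.1.** The *sensitivity profile* of $\mathcal R$ is
$$w_s(\mathcal R)=\max_{x,y\in[-1,1]}|Q_s(x)P_s(y)|.$$
Its *response* to a schedule $u\in[0,\infty)^N$ is
$$\mathcal E(\mathcal R,u)=\sup\bigl\{\|\mathcal T-p_N^\star(H)\|/\epsilon_N^\star:\ \|F_s\|\le u_s\text{ for all }s\bigr\},$$
where the dimension and $H$ also vary. Let $\mathcal E^\star(u)$ be the infimum over exact realizations.

If only $u_s$ is nonzero, the response equals $w_su_s$. Always $\|\mathcal T\|\le\epsilon_N^\star(1+\mathcal E)$. Requiring symmetric drift does not change $\mathcal E$: in a given run $E_s$ acts on one vector, and a multiple of a reflection can reproduce that action without increasing the norm.

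A *window* is a nonempty set of consecutive times in $\{0,\dots,N-1\}$. We write $w(I)=\sum_{s\in I}w_s$.

Let $\alpha_0=1$, $\alpha_k=2$ for $k\ge1$, and $\tau_k=\alpha_kT_k$. Define lower triangular $N\times N$ matrices by
$$P_s=\sum_k\mathsf P_{sk}\tau_k,\qquad Q_s=\sum_t\mathsf Q_{ts}\tau_{N-1-t},\qquad \mathsf S_{tk}=\mathbf 1[k\le t,\ k\equiv t \bmod 2].$$
The Chebyshev polynomials of the second kind are $U_t=\sum_k\mathsf S_{tk}\tau_k$.

**Lemma 1.2 (Factorization; cf. [3, Theorem 2.1]).** Every exact realization satisfies $\mathsf Q\mathsf P=\mathsf S$. Every lower triangular factorization of $\mathsf S$ with all $P_s(\eta)\neq0$ comes from a unique exact realization. With $x^\star=0$, its run is given by
$$\Theta_t=\tau_t(Z)x_0+2\sum_{r<t}\tau_{t-1-r}(Z)\sum_s\mathsf Q_{rs}F_sY_s,\qquad Y_s=\sum_k\mathsf P_{sk}\Theta_k, \tag{1}$$
where $y_s=Y_s/P_s(\eta)$ and $x_N=\epsilon_N^\star\Theta_N/2$.

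*Proof in Appendix A.*

With absolute values of matrices taken entrywise, put
$$\bar P_s=\sum_k\alpha_k|\mathsf P_{sk}|,\qquad \bar w_s=\bar P_s\sum_t\alpha_{N-1-t}|\mathsf Q_{ts}|,\qquad \mathsf M=|\mathsf Q|\operatorname{diag}(u)|\mathsf P| .$$
Then $\bar w_s\ge w_s$.

**Lemma 1.3 (Finite drift).** Suppose $\|F_s\|\le u_s$ for all $s$.

1. With $\Omega_s=\prod_{j<s}(1+\bar w_ju_j)$, one has $\|Y_s\|\le\bar P_s\Omega_s\|x_0\|$ and $1+\mathcal E(\mathcal R,u)\le\Omega_N$.
2. With $b_0=1$ and $b_{t+1}=b_t+4\sum_k\mathsf M_{tk}b_k$, one has $1+\mathcal E(\mathcal R,u)\le b_N$.

*Proof in Appendix A.*

## 2. The window inequality

Let $\nu_n$ be the Fejér probability measure on the circle,
$$d\nu_n=\sum_{|j|<n}\Bigl(1-\frac{|j|}n\Bigr)e^{ij\theta}\,\frac{d\theta}{2\pi}.$$

**Theorem 2.1 (Window inequality).** For every exact realization and every window $I$ of length $n$,
$$\sum_{s\in I}w_s\ \ge\ \sum_{s\in I}\iint|Q_s(\cos\theta)P_s(\cos\phi)|\,d\nu_n(\theta)\,d\nu_n(\phi)\ \ge\ \frac{n^2}{48}.$$

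*Proof in Appendix B.*

No work before or after a window can remove this sensitivity. The measure depends only on the length, so a single spectral pair can be used against many windows at once.

## 3. Positive realizations and the associahedron

Call an exact realization *positive* if its factors can be scaled so that $\mathsf Q,\mathsf P\ge0$ entrywise. Then $w_s=\bar w_s=Q_s(1)P_s(1)$. This class contains the classical prefix-exact recurrence ($\mathsf P=I$), the sine–Jacobi method [1, Corollary 5.3], and the Balanced method [3, Sec. 4].

**Theorem 3.1 (Profiles of positive realizations).** The set of profiles of positive realizations is exactly
$$\mathcal W_N=\sum_{\substack{0\le k\le t<N\\ k\equiv t \bmod 2}}\alpha_k\alpha_{N-1-t}\operatorname{conv}\{e_k,e_{k+2},\dots,e_t\}.$$
Equivalently, it consists of the vectors $w$ with $\sum_sw_s=N^2$ such that every progression $J=\{a,a+2,\dots,b\}$ with $n$ terms satisfies
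$$w(J)\ge\begin{cases}2n^2+2n,& a>0\text{ and }b<N-1,\\ 2n^2-2n+1,& a=0\text{ and }b=N-1,\\ 2n^2,&\text{otherwise.}\end{cases}\tag{2}$$

*Proof in Appendix C.*

By [11, 12], $\mathcal W_N$ is a product of two associahedra, one for the even times and one for the odd times. Its vertices correspond to pairs of binary trees, and they are realized by the following method.

Given a schedule $u$, let the *anchor* $a(s)$ be the largest $k<s$ with $k\equiv s \bmod 2$ and $u_k<u_s$. Put $a(s)=-1$ if there is no such $k$.

**Algorithm 1 (Anchored Chebyshev method).** Put $c_s=U_s(\eta)$, $c_{-1}=0$, $\Pi_{-1}=G_{-1}=0$ and $\Pi_0=x_0$. For $s=0,\dots,N-1$, with $a=a(s)$:

1. Query the gradient $g_s$ at $y_s=(\Pi_s-\Pi_a)/(c_s-c_a)$.
2. Set $G_s=G_a+(c_s-c_a)g_s$.
3. Set $\Pi_{s+1}=2\eta\Pi_s-\Pi_{s-1}-\frac4\Delta G_s$.

Return $x_N=(\Pi_N-\Pi_{N-2})/(2T_N(\eta))$.

**Theorem 3.2 (Optimality within the positive class).** For every schedule $u$, the anchored method is exact and positive, and it minimizes $\mathcal E(\cdot,u)$ among positive realizations. Its response satisfies
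$$1+\mathcal E\le\min\Bigl\{T_N\bigl(1+\max_su_s\bigr),\ \exp\Bigl(4\sum_{\substack{k\le t\\k\equiv t\bmod 2}}\min\{u_k,u_{k+2},\dots,u_t\}\Bigr)\Bigr\}.$$

*Proof in Appendix C.*

## 4. Sufficiency of the window inequalities

A positive realization puts about $N^2/2$ of its sensitivity on each parity class. Signed coefficients remove this restriction.

**Theorem 4.1 (Attainable profiles).** Suppose that $w(I)\ge701\,|I|^2$ for every window $I$. Then there is an exact realization $\mathcal R$ such that $w_s(\mathcal R)\le w_s$ for all $s$ and
$$1+\mathcal E(\mathcal R,u)\le\prod_{s<N}(1+w_su_s)\qquad\text{for every schedule }u.$$

*Proof in Appendix D.*

By Theorem 2.1, the same condition with $1/48$ in place of $701$ is necessary for either conclusion. As an example, all odd steps can have sensitivity $O(1)$ while the even steps keep sensitivity $O(N)$.

## 5. Finite drift with a prescribed schedule

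Define
$$\Gamma_n(u)=\sum_{|I|=n}\min\Bigl\{n^{-2},\min_{s\in I}u_s\Bigr\},\qquad \Gamma(u)=\sum_{n=1}^N\Gamma_n(u),$$
where the first sum is over windows.

**Theorem 5.1 (Minimax response at all orders).** There are absolute constants $c,C>0$ such that every $u\in[0,1]^N$ satisfies
$$\frac{c\,\Gamma(u)}{1+\log N}\ \le\ c\max_n n\Gamma_n(u)\ \le\ \log\bigl(1+\mathcal E^\star(u)\bigr)\ \le\ C\,\Gamma(u).$$

*Proof in Appendix E.*

The logarithm disappears when one dyadic range of window lengths dominates $\Gamma$. This happens in the following case.

**Corollary 5.2 (Partly exact gradients).** Let $0\le m\le N/2$ and $0<\delta\le\Delta/2$. Suppose that $m$ steps, chosen in advance by the method, have no drift, and that the others have $\|E_s\|\le\delta$. Up to absolute constants, the infimum of $\log(1+\mathcal E)$ over these choices and over exact realizations is
$$\min\Bigl\{\frac{N^2\delta}{(m+1)\Delta},\ N\sqrt{\frac\delta\Delta}\Bigr\}.$$
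The anchored method attains this order with a bounded number of stored vectors. In particular, it gives
$$\|\mathcal T\|\le\epsilon_N^\star\exp\Bigl(\frac{4(N+1)^2\delta}{(m+1)\Delta}\Bigr).\tag{3}$$

*Proof in Appendix E.*

**Remark 5.3 (Exact gradients change the drift scale).** Let $\kappa=L/\mu\ge2$ and $\vartheta=(m+1)/N$. The exponent lost per step has order $\min\{\delta/(\vartheta L),\sqrt{\delta/L}\}$. It reaches the accelerated exponent, of order $\kappa^{-1/2}$, at
$$\delta\asymp\max\{\mu,\vartheta\sqrt{\mu L}\}.$$

Consider the example $\kappa=10^4$, $N=725$ of [1, Remark 5.5]. With no exact gradients, the best amplification is about $700$ at $\delta=\mu/4$. At $\delta=\mu$ it is about $10^6$, and no contraction remains. With $m=72$ exact gradients, (3) bounds these two amplifications by $2.1$ and $18$.

For a nonincreasing schedule there are no anchors. Algorithm 1 is then a two-term recurrence whose queries have residuals $U_s(Z)/U_s(\eta)$, independently of $N$. We call it the *second-kind method*.

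**Corollary 5.4 (Lipschitz Hessians, uniformly in the horizon).** Let $\nabla f(x^\star)=0$, $\mu I\preceq\nabla^2f(x^\star)\preceq LI$ and $r=\|x_0-x^\star\|$. Assume that $\nabla^2f$ is $\rho$-Lipschitz on the closed ball of radius $2r$ about $x^\star$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and suppose that $\beta:=4\rho r/(q\mu)\le1/2$. Then the second-kind method satisfies
$$\|x_N-x^\star\|\le\frac{\epsilon_N^\star\,r}{1-\beta}\qquad\text{for every }N.$$
In contrast, for any $\rho,r>0$ there is a one-dimensional objective with these Hessian properties on which $\|x_N-x^\star\|/\epsilon_N^\star$ is unbounded for both methods of [1]. It grows at least like $N$ for the prefix-exact recurrence, and at least like $\log N$ for sine–Jacobi.

*Proof in Appendix E.*

The corresponding factor in [1, Corollary 5.4] is $T_N(1+\rho R/\Delta)$, where $R$ is an assumed bound on the distance of the iterates from $x^\star$. That factor grows exponentially in $N$.

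## Conclusion

The sensitivity of a Chebyshev-exact method can be moved freely in time, provided that each window keeps an amount of the order of its squared length. In the positive class the feasible profiles form a product of associahedra, and for each schedule an anchored method is optimal.

Two points are not settled here. We do not know the best constants in Theorems 2.1 and 4.1. For schedules spread over many window lengths, the bounds of Theorem 5.1 can differ by a factor of order $\log N$.

## Appendix A. Proofs for Section 1

**Proof of Lemma 1.2.** Take $Z=\operatorname{diag}(x,y)$ and $F_s=e_1e_2^\top$ for all $s$. Terms with two factors $F_s$ vanish, and $\mathcal T/\epsilon_N^\star=T_N(Z+e_1e_2^\top)$. The $(1,2)$ entry gives
$$\sum_sQ_s(x)P_s(y)=\frac{T_N(x)-T_N(y)}{x-y}=\sum_t\tau_{N-1-t}(x)U_t(y).$$
The last equality follows from the generating functions
$$\sum_k\tau_k(x)\zeta^k=\frac{1-\zeta^2}{1-2x\zeta+\zeta^2},\qquad \sum_kU_k(y)\zeta^k=\frac1{1-2y\zeta+\zeta^2}.$$
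Comparing coefficients gives $\mathsf Q\mathsf P=\mathsf S$.

In particular $\mathsf P_{ss}\ne0$, so the query residuals $\pi_s(\lambda)=P_s(z(\lambda))/P_s(\eta)$ form a graded basis. The $\gamma_{sj}$ are the coordinates of $(1-\pi_s)/\lambda$ in this basis, with $\pi_N=p_N^\star$. This proves uniqueness.

Conversely, given a factorization, put $\Pi_0=x_0$, $\Pi_{-1}=\Pi_{-2}=0$ and $\Theta_k=\Pi_k-\Pi_{k-2}$. Define $Y_s$, $y_s$ and $x_N$ as in the statement, and set
$$\Pi_{t+1}=2\eta\Pi_t-\Pi_{t-1}-\frac4\Delta\sum_{s\le t}\mathsf Q_{ts}P_s(\eta)g_s.\tag{4}$$
The coefficient of $x_0$ in $\Pi_t$ is $U_t(\eta)$, so its coefficient in $y_s$ and in $x_N$ is one. Hence this is a realization.

Let $x^\star=0$. Since $\sum_s\mathsf Q_{ts}Y_s=\sum_k\mathsf S_{tk}\Theta_k=\Pi_t$, equation (4) becomes
$$\Pi_{t+1}=2Z\Pi_t-\Pi_{t-1}+2\sum_s\mathsf Q_{ts}F_sY_s .$$
Its solution is
$$\Pi_t=U_t(Z)x_0+2\sum_{r<t}U_{t-1-r}(Z)\sum_s\mathsf Q_{rs}F_sY_s.$$
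Subtracting the formula at $t-2$ gives (1). At $t=N$, the terms of order zero and one in (1) show that the realization is exact and has the given $Q_s$ and $P_s$. ∎

**Proof of Lemma 1.3.** Let $\|x_0\|=1$, and define the nondecreasing sequence
$$a_t=1+\sum_{r<t}\alpha_{N-1-r}\sum_s|\mathsf Q_{rs}|\,u_s\|Y_s\|.$$
We have $\|\tau_k(Z)\|\le\alpha_k$, and $\alpha_{N-1-r}=2$ for $r\le N-2$. So (1) gives $\|\Theta_t\|\le\alpha_ta_t$ for $t<N$, and also
$$\|x_N/\epsilon_N^\star-T_N(Z)x_0\|\le a_N-1.$$
It follows that $\|Y_s\|\le\sum_k\alpha_k|\mathsf P_{sk}|a_k\le\bar P_sa_s$. Substituting each of these two bounds gives
$$a_{t+1}\le a_t+4\sum_k\mathsf M_{tk}a_k,\qquad a_t\le1+\sum_{s<t}\bar w_su_sa_s .$$
By induction, $a_t\le b_t$ and $a_t\le\Omega_t$. ∎

## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1.** Let $I=[a,b]$ and $s\in I$. The Fourier coefficient of $P_s(\cos\phi)$ at frequency $k\ge0$ is $\mathsf P_{sk}$, which vanishes for $k>s$. That of $Q_s(\cos\theta)$ at frequency $N-1-t\ge0$ is $\mathsf Q_{ts}$, which vanishes for $t<s$. Therefore
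$$\int P_s(\cos\phi)e^{-ib\phi}\,d\nu_n=\sum_{k=a}^s\frac{k-a+1}n\mathsf P_{sk},$$
$$\int Q_s(\cos\theta)e^{-i(N-1-a)\theta}\,d\nu_n=\sum_{t=s}^b\frac{b-t+1}n\mathsf Q_{ts}.$$

Multiply these identities and sum over $s\in I$. When $k,t\in I$, triangularity shows that only indices $s\in I$ contribute to $(\mathsf Q\mathsf P)_{tk}$. The sum is therefore
$$\frac1{n^2}\sum_{k,t\in I}\mathsf S_{tk}(k-a+1)(b-t+1)=\frac1{n^2}\sum_{\substack{0\le d<n\\ d\text{ even}}}\binom{n+2-d}3\ge\frac1{2n^2}\binom{n+3}4\ge\frac{n^2}{48}.$$
Taking absolute values inside the integrals completes the proof. ∎

## Appendix C. Proofs for Section 3

**Lemma C.1 (Random-walk factorization).** Let $c_{kt}\ge0$ for $1\le k\le t\le n$. Suppose that $w(I)\ge\sum_{[k,t]\subset I}c_{kt}$ for every interval $I\subset\{1,\dots,n\}$. Then there are nonnegative lower triangular matrices $\mathsf Q,\mathsf P$ with $(\mathsf Q\mathsf P)_{tk}=1$ for all $k\le t$ and
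$$\sum_{k\le t}c_{kt}\mathsf Q_{ts}\mathsf P_{sk}\le w_s\qquad\text{for all }s.$$

**Proof.** Let $X_1,\dots,X_n$ be a random walk with independent standard Gaussian increments. For $\theta\in[0,\infty)^n$, put $\xi_s=X_s+\theta_s$ and
$$\mathsf P_{sk}=\Pr\bigl(\xi_s=\min_{[k,s]}\xi\bigr),\qquad \mathsf Q_{ts}=\Pr\bigl(\xi_s=\min_{[s,t]}\xi\bigr)\qquad(k\le s\le t).$$
The two events depend on disjoint sets of increments. Thus $\mathsf Q_{ts}\mathsf P_{sk}$ is the probability that $s$ minimizes $\xi$ on $[k,t]$. The minimizer is almost surely unique, so $(\mathsf Q\mathsf P)_{tk}=1$.

By dominated convergence, the Lipschitz function $\Phi(\theta)=\sum c_{kt}\,\mathbb E\min_{[k,t]}\xi$ has partial derivatives
$$\partial_s\Phi=\sum_{k\le t}c_{kt}\mathsf Q_{ts}\mathsf P_{sk}.$$
Since $\mathbb EX_s=0$,
$$\Phi(\theta)\le\sum_{k\le t}c_{kt}\min_{[k,t]}\theta=\int_0^\infty\sum_{[k,t]\subset\{\theta>\lambda\}}c_{kt}\,d\lambda\le\langle w,\theta\rangle .$$
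The last step applies the hypothesis to each maximal interval of $\{\theta>\lambda\}$.

For $\varepsilon>0$, the function $\langle w+\varepsilon\mathbf 1,\theta\rangle-\Phi(\theta)$ is therefore coercive on the orthant. At a minimizer all its partial derivatives are nonnegative, that is, $\partial_s\Phi\le w_s+\varepsilon$. The matrix entries lie in $[0,1]$, so a subsequential limit as $\varepsilon\to0$ gives the claim. ∎

**Proof of Theorem 3.1.** Consider a positive factorization. Its diagonal entries are positive, and
$$\mathsf Q_{ss}\mathsf P_{sk}\le\mathsf S_{sk},\qquad \mathsf Q_{ts}\mathsf P_{ss}\le\mathsf S_{ts}.$$
So both factors vanish at index pairs of opposite parity. For $k\le t$ of equal parity, $(\mathsf Q_{ts}\mathsf P_{sk})_s$ is then a probability vector on $\{k,k+2,\dots,t\}$. Since
$$w_s=\sum_{k,t}\alpha_k\alpha_{N-1-t}\mathsf Q_{ts}\mathsf P_{sk},$$
the profile lies in $\mathcal W_N$.

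Every point of $\mathcal W_N$ has coordinate sum $\sum_t\tau_{N-1-t}(1)U_t(1)=T_N'(1)=N^2$. It also satisfies
$$w(J)\ge\sum_{\substack{k\le t\\ k,t\in J}}\alpha_k\alpha_{N-1-t},$$
and evaluating this sum gives (2).

Finally, let $w$ satisfy (2) and have sum $N^2$. Apply Lemma C.1 to each parity class with $c_{kt}=\alpha_k\alpha_{N-1-t}$. This gives a nonnegative factorization of $\mathsf S$. It has $P_s(\eta)>0$, so it defines a positive realization, with profile at most $w$. Both vectors have sum $N^2$, so they are equal. ∎

**Proof of Theorem 3.2.** Algorithm 1 is (4) for the following zero-one matrices:

- $\mathsf P_{sk}=1$ when $a(s)<k\le s$ and $k\equiv s \bmod 2$;
- $\mathsf Q_{ts}=1$ when $s$ belongs to the chain $t,a(t),a(a(t)),\dots$.

Along this chain, the supports of the rows of $\mathsf P$ partition the times $k\le t$ with $k\equiv t \bmod 2$. Hence $\mathsf Q\mathsf P=\mathsf S$. On the support of row $s$ we have $u_k\ge u_s$, and $u_s$ decreases along the chain. Consequently
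$$\mathsf M_{tk}=\min\{u_k,u_{k+2},\dots,u_t\}\qquad(k\le t,\ k\equiv t\bmod 2).\tag{5}$$

Now take any positive realization. Iterating (1) expresses $\mathcal T/\epsilon_N^\star-T_N(Z)$ as a nonnegative combination of products of the $\tau_j(Z)$ and the $F_s$. The scalar choice $Z=1$, $F_s=u_s$ maximizes the norms of all these products at once and makes them nonnegative. Thus $1+\mathcal E=\Theta_N/2$, where
$$\Theta_t=\alpha_t+2\sum_{r<t}\alpha_{t-1-r}\sum_k\mathsf M_{rk}\Theta_k .$$

This quantity is nondecreasing in every entry of $\mathsf M$. Entries of opposite parity vanish, and each other entry $\mathsf M_{tk}$ is an average of $u_k,u_{k+2},\dots,u_t$. So (5) is optimal.

Raising every $u_s$ to $\max u$ gives a static shift, whose output is $T_N(1+\max u)$. The exponential bound follows from Lemma 1.3(1) and $\sum_sw_su_s\le4\sum_{k,t}\mathsf M_{tk}$. ∎

## Appendix D. Proofs for Section 4

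In the next two lemmas $N$ is even. Group the times into *pairs* $\{2j,2j+1\}$. A *colouring* is a map $\chi$ from the times to $\{0,1\}$ that takes both values on each pair. Put
$$\mathsf S^\chi_{tk}=\mathbf 1[k\le t,\ \chi(k)=\chi(t)].$$

**Lemma D.1 (Parity exchange).** For every colouring, $\mathsf S=\mathsf A\mathsf S^\chi\mathsf B$ with lower triangular $\mathsf A$ and $\mathsf B$. The absolute column sums of $\mathsf A$ and the absolute row sums of $\mathsf B$ are at most $5$.

**Proof.** Write $\mathsf S=\mathsf D^{-1}\otimes I_2$, where $\mathsf D$ has $1$ on the diagonal and $-1$ on the subdiagonal. Let $\mathsf X=\operatorname{diag}(\chi(2j))$, and let $\mathsf W$ be the permutation matrix that swaps pair $j$ whenever $\chi(2j)=1$. Then $\mathsf S^\chi=\mathsf W\mathsf S\mathsf W$. Set
$$\mathsf K=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad \mathsf A=(I+\mathsf X\mathsf D\otimes\mathsf K)\mathsf W,\qquad \mathsf B=\mathsf W(I-\mathsf D\mathsf X\otimes\mathsf K).$$
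Since $\mathsf K^2=0$,
$$\mathsf A\mathsf S^\chi\mathsf B=\mathsf S+\mathsf X\otimes\mathsf K-\mathsf X\otimes\mathsf K=\mathsf S .$$
Both matrices are block lower triangular, and each diagonal block is either $I_2$ or $\begin{pmatrix}1&0\\2&-1\end{pmatrix}$. So they are lower triangular. The absolute row and column sums of $\mathsf D$ and $\mathsf K$ are at most $2$, which gives the bound $1+2\cdot2$. ∎

**Lemma D.2 (Choice of colouring).** Let $(v_s)$ be a real sequence. Call a pair *marked at level $\lambda$* if it contains a time with $v_s>\lambda$. There is a colouring such that, at every level $\lambda$, any four successive marked pairs contain times of both colours with $v_s>\lambda$.

**Proof.** By [15, Theorem 2.1], every finite planar set can be two-coloured so that any region $\{a<x<b,\ y<c\}$ containing at least four of its points contains both colours. Apply this to the points $(j,-\max\{v_{2j},v_{2j+1}\})$. Give the colour of point $j$ to a time attaining that maximum, and give the other colour to its partner. ∎

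**Proof of Theorem 4.1.** Put $v=w/701$, so that $v(I)\ge|I|^2$. If $N$ is odd, append $v_N=(N+1)^2$, and at the end keep the leading $N\times N$ blocks of the factors. Choose $\chi$ by Lemma D.2.

Fix $n$ consecutive pairs and one colour. Let $\omega$ be the sum of $v_s$ over the times of that colour in these pairs. If $k$ of the pairs are marked at level $\lambda$, then at least $(k-3)_+/4$ of those times have $v_s>\lambda$. Integrating over $\lambda>0$ shows that $4\omega$ is at least the sum of the pair maxima with the three largest omitted.

The maxima of $l$ consecutive pairs sum to at least $2l^2$. For $n\ge3$, omitting three pairs leaves at most four runs, of total length $n-3$. Also $v_s\ge1$ for every $s$. Therefore
$$\omega\ge\max\Bigl\{n,\frac{(n-3)_+^2}8\Bigr\}\ge\frac17\binom{n+1}2,$$
using the first term for $n\le13$ and the second for $n\ge14$.

Apply Lemma C.1 to each colour class, with $c_{kt}=1$ and weights $7v$. This gives $\mathsf S^\chi=\mathsf Q^\chi\mathsf P^\chi$, where the sum of column $s$ of $\mathsf Q^\chi$ times the sum of row $s$ of $\mathsf P^\chi$ is at most $7v_s$. By Lemma D.1, the matrices $\mathsf Q=\mathsf A\mathsf Q^\chi$ and $\mathsf P=\mathsf P^\chi\mathsf B$ factor $\mathsf S$, and
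$$\bar w_s\le4\cdot25\cdot7\,v_s=700v_s .$$

If some $P_s(\eta)$ vanishes, perturb $\mathsf P_{s0}$ slightly and put $\mathsf Q=\mathsf S\mathsf P^{-1}$. By continuity, $\bar w_s\le701v_s=w_s$ still holds. Lemmas 1.2 and 1.3(1) finish the proof. ∎

## Appendix E. Proofs for Section 5

### E.1. The upper bound in Theorem 5.1

For a window $J$, put $\Lambda(J)=\sum_{I\subset J}\min_Iu$, the sum being over windows. Equivalently, $\Lambda(J)$ is the integral over $\lambda>0$ of $\sum\binom{l+1}2$, where $l$ ranges over the lengths of the maximal runs in $\{s\in J:u_s\ge\lambda\}$. Cauchy–Schwarz gives
$$\binom{l_1+\dots+l_p+1}2\le p\sum_i\binom{l_i+1}2.\tag{6}$$
Hence $\Lambda(J_1\cup\dots\cup J_p)\le p\sum_i\Lambda(J_i)$ for consecutive windows.

*Step 1: the realization.* If $N$ is odd, append $u_N=0$ and truncate the factors afterwards. Choose $\chi$ by Lemma D.2 with $v=-u$. Factor $\mathsf S^\chi$ by the anchor construction within each colour class. As in (5), the resulting entry $\mathsf M^\chi_{tk}$ is the minimum of $u$ over the times in $[k,t]$ that have the common colour of $k$ and $t$.

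Consider a run of successive times of one colour, all with $u_s\ge\lambda$. By Lemma D.2, at most three times with $u_s<\lambda$ lie between its ends. They cut the run into at most four pieces. Any two times in one piece are the ends of a window on which $u\ge\lambda$. Applying (6) and integrating over $\lambda$ gives $\sum_{k,t\in J}\mathsf M^\chi_{tk}\le4\Lambda(J)$.

Take $\mathsf Q=\mathsf A\mathsf Q^\chi$ and $\mathsf P=\mathsf P^\chi\mathsf B$. Then $\mathsf M\le|\mathsf A|\mathsf M^\chi|\mathsf B|$. All three factors are lower triangular, so
$$\sum_{k,t\in J}\mathsf M_{tk}\le100\,\Lambda(J)\qquad\text{for every window }J.\tag{7}$$
Lemma 1.3(2) gives $1+\mathcal E^\star(u)\le b_N$. If some $P_s(\eta)$ vanishes, this follows by perturbing as in Appendix D and passing to the limit.

*Step 2: the growth of $b_t$.* Cut the times from left to right into windows $J_1,\dots,J_p$, closing a window as soon as its value of $\Lambda$ reaches $1$. Then $\Lambda(J_i)\ge1$ for $i<p$. Splitting off the last time of $J_i$ and using $u\le1$ shows that $\Lambda(J_i)\le4$ for all $i$.

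For a window $I\subset J_i$ we have $\frac12|I|^2\min_Iu\le\Lambda(J_i)\le4$, so $\min_Iu\le8|I|^{-2}$. It follows that
$$p-1\le\sum_i\Lambda(J_i)\le8\Gamma(u).$$

Let $B_0=1$, and let $B_i$ be the value of $b_t$ just after $J_i$. The sequence $b_t$ is nondecreasing. Separating the terms with $k\in J_i$ from the earlier ones and using (7), we obtain
$$B_i\le e^{400\Lambda(J_i)}\Bigl(B_{i-1}+1600\sum_{1\le j<i}(i-j+1)^2B_j\Bigr).$$
If $p=1$, this gives $\log b_N\le3200\,\Gamma(u)$. In general, induction gives $B_i\le K^i$ for a sufficiently large absolute constant $K$. If $p\ge2$, then $p\le16\Gamma(u)$, and so $\log b_N\le16\,\Gamma(u)\log K$. ∎

### E.2. The lower bound in Theorem 5.1

**Lemma E.1 (Many windows).** Let $I_1,I_2,\dots$ be disjoint windows of the same length $n$, listed from left to right. Put $\sigma_j=\min\{1,n^2\min_{I_j}u\}$. Every exact realization satisfies
$$\mathcal E\ge\frac1{48}\sum_j\sigma_j,\qquad 1+\mathcal E\ge\frac14\prod_j\Bigl(1+\frac{\sigma_j}{1200}\Bigr).$$

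**Proof.** By Theorem 2.1 and averaging, some $x,y\in[-1,1]$ satisfy
$$\sum_su_s|Q_s(x)P_s(y)|\ge\frac1{48}\sum_j\sigma_j.$$
Take $Z=\operatorname{diag}(x,y)$ and $F_s=\pm u_se_1e_2^\top$ with matching signs. The higher-order terms vanish, and the first bound follows.

For the second bound, let $(Z_0x)_l=(x_{l-1}+x_{l+1})/2$ on $\ell^2(\{0,1,\dots\})$, with $x_{-1}=0$. Recall that $1+\mathcal E\ge\|\mathcal T\|/\epsilon_N^\star$.

If $n\le5$, let $Z$ be the compression of $Z_0$ to the coordinates $0,\dots,N$, and take $F_s=u_sZ$. Then $\mathcal T/\epsilon_N^\star$ is a polynomial of degree $N$ in $Z$, with leading coefficient $2^{N-1}\prod_s(1+u_s)$. Its $(N,0)$ entry is
$$\frac12\prod_s(1+u_s)\ge\frac12\prod_j\Bigl(1+\frac{\sigma_j}{25}\Bigr).$$

Now let $n\ge6$. Put $h=2\lfloor n/6\rfloor$, so that $h$ is even and $3h\le n\le6h$. Shrink each $I_j$ to its first $3h$ times, $[a_j,a_j+3h-1]$. Set
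$$\varepsilon_j=\frac{\sigma_j}{1200},\qquad \omega=2^{-1/h},\qquad \bar\eta=\frac{\omega^{-1}+\omega}2,\qquad d=\frac{\omega^{-1}-\omega}2\le\frac3{4h}.$$
We add weak long-range couplings to $Z_0$ inside the windows, and then use the drift to hide them from the method.

*Step 1: a slowly decaying vector.* For $l\in\mathbb Z$, let
$$\psi(l)=\omega^{|l|}-3\omega^{|l-h|}+2\omega^{|l-2h|}.$$
On the ranges $l\le0$, $[0,h]$, $[h,2h]$ and $l\ge2h$, the ratio $\psi(l)/\omega^l$ equals $0$, $1-\omega^{-2l}$, $\frac12\omega^{-2l}-5$ and $3$ respectively. Hence
$$\varphi(l)=\frac1{3h}\sum_{i=0}^{h-1}\omega^{i-l}\psi(l-i)$$
satisfies $|\varphi|\le1$, vanishes for $l\le0$, and equals $1$ for $l\ge3h-1$. Define
$$v_l=\omega^l\prod_j\bigl(1+\varepsilon_j\varphi(l-a_j)\bigr)\quad(l\ge0),\qquad C_j=\prod_{i<j}(1+\varepsilon_i).$$

On $\mathbb Z$, the operator $\bar\eta-Z_0$ maps $\omega^{|\cdot|}$ to $d\,e_0$. Therefore $(\bar\eta-Z_0)v$ is a multiple of $e_0$ plus a vector $r$ supported on the windows. On each triple $(k,k+h,k+2h)$ with $a_j\le k<a_j+h$,
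$$r=\frac{C_j\omega^k\varepsilon_jd}{3h}\,(1,-3,2).$$

*Step 2: the reference operator.* On such a triple, write $x^\circ$ for $x$ minus its mean. Then
$$\|v^\circ\|\ge\frac{v_k-v_{k+2h}}{\sqrt2}\ge\frac{C_j\omega^k}{2\sqrt2},\qquad \|r\|\le\frac{\sqrt{14}\,C_j\omega^k\varepsilon_j}{4h^2}.$$
Both vectors lie in the plane orthogonal to the constants. A multiple of a reflection of that plane, of norm at most $3\varepsilon_j/h^2$, maps $v^\circ$ to $r$. Extend it by zero on the constants, and let $V$ be the direct sum of these maps over all triples. Then $Z=Z_0+V$ is symmetric and
$$Zv\in\bar\eta v+\mathbb Re_0.$$

Since $h$ is even, Cauchy–Schwarz gives, on each triple and for either sign,
$$\|x^\circ\|^2\le(x_k-x_{k+h})^2+(x_{k+2h}-x_{k+h})^2\le h\sum_{l=k}^{k+2h-1}(x_{l+1}\mp x_l)^2 .$$
Each window contains $h$ triples, and $3\varepsilon_j\le\frac12$. Hence
$$|\langle x,Vx\rangle|\le\frac12\sum_l(x_{l+1}\mp x_l)^2\le\langle x,(I\mp Z_0)x\rangle .$$
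Thus $\|Z\|\le1$.

*Step 3: the drift.* Let $W_s=\mathbb Rv\oplus\operatorname{span}\{e_0,\dots,e_{s-1}\}$. For $y=cv+\xi\in W_s$, put
$$F_sy=-(V\xi)|_{\{l>s\}},$$
and let $F_s=0$ on $W_s^\perp$. Then $Z+F_s$ maps $W_s$ into $W_{s+1}$ and multiplies the coordinate $c$ by $\bar\eta$.

If $s$ lies in no window, then $F_s=0$. Suppose that $s\in I_j$. For $l\in I_j$ we have $v_l\le10v_{l+3h}$ and $l+3h>s$. Since $y=cv$ on $\{l\ge s\}$,
$$\|\xi|_{I_j}\|\le\|y\|+|c|\,\|v|_{[a_j,s)}\|\le\|y\|+10|c|\,\|v|_{\{l\ge s\}}\|\le11\|y\|.$$
Therefore $\|F_s\|\le33\varepsilon_j/h^2\le\sigma_j/n^2\le u_s$.

*Step 4: the output.* Start from $x_0=v$, with $x^\star=0$. By induction $y_s\in W_s$ and $x_N\in W_N$. Compressing $Z$ and the $F_s$ to the finite-dimensional space $W_N$ does not change this run.

The coordinate $c$ follows the scalar run with $Z=\bar\eta$ and no drift. So $x_N/\epsilon_N^\star$ agrees with $T_N(\bar\eta)v$ on $\{l\ge N\}$. Since $T_N(\bar\eta)\ge\omega^{-N}/2$,
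$$\frac{\|x_N\|}{\epsilon_N^\star}\ge\frac{\prod_j(1+\varepsilon_j)}{2\sqrt{1-\omega^2}}.$$
Finally, $v_l\le\omega^l(1.001)^{1+l/(3h)}\le1.001\,\omega^{l/2}$. This gives $\|v\|\le2/\sqrt{1-\omega^2}$, and the second bound follows. ∎

To finish the proof of Theorem 5.1, sort the windows of length $n$ by their left endpoint modulo $n$. Each of the $n$ families is disjoint, and one of them has $\Sigma:=\sum_j\sigma_j\ge n\Gamma_n(u)$. By Lemma E.1,
$$\log(1+\mathcal E)\ge\max\Bigl\{\log\Bigl(1+\frac\Sigma{48}\Bigr),\ \frac\Sigma{2400}-\log4\Bigr\}\ge c\Sigma$$
for an absolute constant $c>0$. The leftmost inequality of the theorem follows from $\sum_{n\le N}1/n\le1+\log N$. ∎

### E.3. The corollaries

**Proof of Corollary 5.2.** Put $\bar u=2\delta/\Delta$ and $\ell=\min\{N/(m+1),\bar u^{-1/2}\}\ge1$. Let $n=\lceil\ell/4\rceil$, so that $n\le\ell$. Wherever the exact steps are placed, the number of windows of length $n$ that avoid them is at least
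$$N-m-(m+1)(n-1)\ge N/4.$$
Since $\bar u\le n^{-2}$, this gives $n\Gamma_n\ge N\ell\bar u/16$. Theorem 5.1 yields the lower bound.

For the upper bound, place $j=\lfloor m/2\rfloor$ exact steps in each parity class. In a class of size $n_i$, place them so that the remaining times form $j+1$ runs, possibly empty, each of length at most $n_i/(j+1)$. The exponent in Theorem 3.2 is then at most
$$2\bar u\sum_{i=0,1}\frac{n_i(n_i+1)}{j+1}\le\frac{2\bar u(N+1)^2}{m+1}.$$
This is (3). The other bound in Theorem 3.2 gives $\log T_N(1+\bar u)\le N\sqrt{2\bar u}$. Only the latest exact step of each parity is ever used as an anchor, so the memory is bounded. ∎

**Proof of Corollary 5.4.** Take $x^\star=0$ and $H=\nabla^2f(0)$. Whenever $\|y_s\|\le2r$, averaging the Hessian along $[0,y_s]$ gives $\nabla f(y_s)=(H+E_s)y_s$ with
$$u_s:=\|F_s\|\le\rho\|y_s\|/\Delta.$$

The second-kind method has $\mathsf P=\mathsf S$ and $\mathsf Q=I$. Thus $\bar P_s=s+1$ and $\bar w_s\le2(s+1)$. Write $q=e^{-\gamma}$, so that $\eta=\cosh\gamma$. The mean of $|s-2j|$ over $0\le j\le s$ is at least $s/2$, so convexity gives
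$$\frac{U_s(\eta)}{s+1}=\frac1{s+1}\sum_{j=0}^s\cosh\bigl((s-2j)\gamma\bigr)\ge\cosh\frac{s\gamma}2\ge\max\Bigl\{1,\frac{q^{-s/2}}2\Bigr\}.$$
Put $\beta_s=2\rho r(s+1)^2/(\Delta U_s(\eta))$. Using $(1-q)^2=4q\mu/\Delta$, we get
$$\sum_{s\ge0}\beta_s\le\frac{4\rho r}{\Delta(1-\sqrt q)^2}\le\frac{16\rho r}{\Delta(1-q)^2}=\beta .$$

We prove by induction that the queries stay in the ball and that $1/\Omega_s\ge1-\sum_{j<s}\beta_j$. Given this bound at step $s$, Lemma 1.3(1) yields
$$\|y_s\|\le\frac{(s+1)\Omega_sr}{U_s(\eta)}\le2r .$$
Then $\Omega_{s+1}\le\Omega_s(1+\beta_s\Omega_s)$, and so $1/\Omega_{s+1}\ge1/\Omega_s-\beta_s$. Hence $\|x_N\|\le\epsilon_N^\star\Omega_Nr\le\epsilon_N^\star r/(1-\beta)$.

For the last assertion, take $f'(x)=\mu x-\rho x|x|/2$ and $x_0=r$. Here $Z=1$ and $F_s=\rho|y_s|/\Delta\ge0$. For a positive realization, every term in (1) is nonnegative. Keeping only the first-order term from step $0$ gives
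$$x_N\ge\epsilon_N^\star r\Bigl(1+\frac{w_0\rho r}\Delta\Bigr).$$

The prefix-exact recurrence has $w_0=U_{N-1}(1)=N$. For sine–Jacobi, $w_0=[(I-J_N^{\sin})^{-1}]_{00}$. The spectral measure of $J_N^{\sin}$ has nodes $\cos\theta_j$, with $\theta_j=(2j-1)\pi/(2N)$, and weights proportional to $\sin\theta_j$ [1, Sec. 5]. Therefore
$$w_0=\sin\frac\pi{2N}\sum_{j=1}^N\cot\frac{\theta_j}2\sim\log N .\qquad∎$$

## References

[1] D. Pasechnyuk-Vilensky and M. Takáč, Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671 (2026).

[2] D. Pasechnyuk-Vilensky and M. Takáč, Chebyshev-exact acceleration under Hessian variation, II: Computer-assisted variational lower bound. arXiv:2610.05164 (2026).

[3] D. Pasechnyuk-Vilensky and M. Takáč, Chebyshev-exact acceleration under gradient variation. arXiv:2612.31611 (2026).

[4] N. Agarwal, S. Goel, and C. Zhang, Acceleration via fractal learning rate schedules. ICML, PMLR 139 (2021), 87–99.

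[5] G. H. Golub and M. L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. Numer. Math. 53 (1988), 571–593.

[6] E. Giladi, G. H. Golub, and J. B. Keller, Inner and outer iterations for the Chebyshev algorithm. SIAM J. Numer. Anal. 35 (1998), 300–319.

[7] J. van den Eshof and G. L. G. Sleijpen, Inexact Krylov subspace methods for linear systems. SIAM J. Matrix Anal. Appl. 26 (2004), 125–153.

[8] G. L. G. Sleijpen and H. A. van der Vorst, Reliable updated residuals in hybrid Bi-CG methods. Computing 56 (1996), 141–163.

[9] S. M. R. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux, Reducing the variance in online optimization by transporting past gradients. NeurIPS (2019).

[10] I. Almuslimani and G. Vilmart, Explicit stabilized integrators for stiff optimal control problems. SIAM J. Sci. Comput. 43 (2021), A721–A743.

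[11] J.-L. Loday, Realization of the Stasheff polytope. Arch. Math. 83 (2004), 267–278.

[12] A. Postnikov, Permutohedra, associahedra, and beyond. Int. Math. Res. Not. (2009), 1026–1106.

[13] P. M. Fenwick, A new data structure for cumulative frequency tables. Softw. Pract. Exp. 24 (1994), 327–336.

[14] E. Sparre Andersen, On the fluctuations of sums of random variables. Math. Scand. 1 (1953), 263–285.

[15] B. Keszegh, Coloring half-planes and bottomless rectangles. arXiv:1105.0169 (2011).

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.
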